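# THE MAXIMUM NUMBER OF LOCALLY OPTIMAL SOLUTIONS OF THE GRAPH BISECTIONING PROBLEM

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A bisection of an edge-weighted graph is strictly $m$-optimal if every exchange of at most $m$ vertices from each side raises its cost. We determine how many such bisections a graph on $n$ vertices can have. For every fixed $m$ the maximum is $\Theta(2^n/n^{m+1})$. For $m=1$ and all sufficiently large $n$ divisible by 4, it is exactly half the middle coefficient of the Gaussian binomial $\binom{n}{n/2}_q$. The weights of every large, nearly extremal graph satisfy a strict four-point inequality. We prove the corresponding results for all quadratic functions on the $k$-subsets of an $n$-set, where $n/4\le k\le 3n/4$. This carries the bounds of Halász and, for large $n$, of Stanley from solutions of a linear equation to local minima of a quadratic function. It also follows that, for fixed $q\ge2$, a quadratic function on $\{0,1\}^n$ has $O(2^n/n^{\lfloor q/2\rfloor+1/2})$ strict minima under changes of at most $q$ variables, and that this order is attained.

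## 1. Preliminaries

Let $G$ be a graph on $V=\{1,\dots,n\}$ with real edge weights $c_{ij}$, where missing edges have weight 0. For even $n$, a *bisection* is an unordered partition $\{X,V\setminus X\}$ with $|X|=n/2$. Its *cost* is $\sum_{i\in X,\,j\notin X}c_{ij}$.

**Locally optimal bisections :** Exchange heuristics such as that of Kernighan and Lin [2] stop at bisections that no single exchange improves. Saab and Rao [1] call a bisection $m$-optimal if no exchange of $m$ vertices for $m$ others lowers its cost. They show that a bisection is optimal exactly when it is $m$-optimal for every $m\le n/4$. Only the first few of these conditions can be tested by enumeration in polynomial time. We ask how many bisections can pass those tests.

Ties must be excluded, since all bisections of a complete graph with unit weights pass. We call a bisection *strictly $m$-optimal* if every exchange of $j$ vertices for $j$ others, $1\le j\le m$, raises its cost. When there are no ties, this means that it passes the first $m$ tests.

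**Quadratic functions :** Let $\mathcal S_k$ be the family of $k$-subsets of $V$. A *quadratic function* on $\mathcal S_k$ is
$$f(X)=b_0+\sum_{i\in X}b_i+\sum_{\{i,j\}\subseteq X}a_{ij}.$$
The cost of a bisection is such a function, with $k=n/2$ and $a_{ij}=-2c_{ij}$. A set $X$ is strictly $m$-optimal if $f(X')>f(X)$ for all $X'\in\mathcal S_k$ with $1\le|X\setminus X'|\le m$. A strictly 1-optimal set is called a *strict minimum*. The *density* of $\mathcal A\subseteq\mathcal S_k$ is $\mu(\mathcal A)=|\mathcal A|/\binom nk$.

Let $P(n,k)$ be the largest number of $k$-subsets of $\{1,\dots,n\}$ with the same sum. It is the middle coefficient of $\binom nk_q$. For $n/4\le k\le 3n/4$ we prove the following.

(1) For fixed $m$, the largest possible density of the strictly $m$-optimal sets is $\Theta(n^{-m-1/2})$.

(2) For large $n$, the largest possible number of strict minima is exactly $P(n,k)$.

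**Earlier work :** Spink [3] proved Holzman's conjecture that a quadratic function on $\{0,1\}^n$ has at most $\binom n{\lfloor n/2\rfloor}$ strict optima under changes of one variable. Hastings [4] gave related bounds for MAX-2-SAT, and constructed sparse instances with many optima under changes of several variables. For exchanges, the best previous upper bound that we know of is the packing bound for codes, which gives density $O(n^{-m})$.

Much more is known for functions $f(X)=(\sum_{i\in X}z_i-t)^2$. If the $z_i$ are distinct, the zeros of $f$ are strict minima, and counting them is the Erdős–Moser problem. Sárközy and Szemerédi [6] found the order of magnitude in that problem, and Stanley [7] found the exact answer. Halász [8] obtained the bounds that correspond to larger $m$. Gunby, He, Narayanan and Spiro [9] extended these to all codes that are antichains.

The local minima of a general quadratic function come with no linear equation and no ordering of the vertices. Our task is to extract these from the assumption that the minima are numerous. We borrow the separation of strong from weak interactions from [4]. Deleting an element before applying a Sperner-type bound goes back to [6].

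**Notations and conventions :** Asymptotic statements refer to an arbitrary sequence of instances with $n\to\infty$. We put $p=k/n$ and assume $1/4-o(1)\le p\le3/4+o(1)$. A quantity is *negligible* if it is $O(n^{-C})$ for every $C$. Throughout,
$$r=\lfloor n^{0.9}\rfloor,\qquad \theta=\sqrt{\frac{6}{\pi k(n-k)n}}=\Theta(n^{-3/2}).$$

A *form* is a function $\alpha(X)=\alpha_0+\sum_{l\in X}\alpha_l$, and $\alpha_1,\dots,\alpha_n$ are its *coefficients*. A *pair* is an ordered pair $s=(i,j)$ of distinct vertices, and we write $\alpha[s]=\alpha_j-\alpha_i$. The form is *$\Delta$-separated on $U$* if $|\alpha[s]|\ge\Delta$ for all pairs $s$ in $U$.

A set $X$ is *low* on $s$ if $X\cap\{i,j\}=\{i\}$, and *high* on $s$ if $X\cap\{i,j\}=\{j\}$. In either case $X$ *splits* $s$, and $X^s$ denotes the result of exchanging $i$ and $j$. A *matching* $M$ is a set of disjoint pairs. Exchanges of split pairs of $M$ partition $\mathcal S_k$ into Boolean cubes, which we call *$M$-cubes*.

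**Known results :** We use the following theorems.

**(K1)** (Erdős [5].) If $N$ real numbers have absolute value at least $\tau>0$, then the fraction of their subset sums in an interval of length $L$ is $O((1+L/\tau)/\sqrt N)$.

**(K2)** (Halász [8].) Let $w_1,\dots,w_N\in\mathbf R^2$. Suppose that for every unit vector $e$, at least half of them satisfy $|\langle e,w_i\rangle|\ge1$. Then the fraction of the sums $\sum\pm w_i$ in any unit disc is $O(1/N)$.

**(K3)** (Stanley [7].) Order $\mathcal S_k$ by putting $X\preceq X'$ if, for each $i$, the $i$-th smallest element of $X$ is at most that of $X'$. Every antichain in this order has at most $P(n,k)$ members.

**(K4)** (Takács [10].) $P(n,k)=(1+o(1))\theta\binom nk$. The same asymptotic formula counts the $k$-subsets with any prescribed integer sum $k(n+1)/2+O(n)$.

**(K5)** (Bose and Chowla [11].) For fixed $m$ there are positive integers $z_1,\dots,z_n=O(n^m)$ such that, for each $j\le m$, distinct $j$-sets of indices have distinct sums.

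We also use a standard concentration estimate. Choosing vertices independently with probability $p$ produces a $k$-set with probability at least $1/(n+1)$. Hoeffding's inequality therefore gives:

**(K6)** Fix a matching $M$ and a set $U\subseteq V$. All but a negligible fraction of the sets $X\in\mathcal S_k$ are low on $p(1-p)|M|\pm\sqrt{|M|}\log n$ pairs of $M$, satisfy the same estimate for high pairs, and have $|X\cap U|=p|U|\pm\sqrt{|U|}\log n$.

**Lemma 1.1 :** Let $\alpha$ be a form.

(a) Suppose that $\rho\ge\sqrt n$ disjoint pairs $t$ satisfy $|\alpha[t]|\ge\tau>0$. Then the sets with $\alpha$ in a given interval of length $L$ have density $O((1+L/\tau)/\sqrt\rho)$.

(b) Suppose that $\alpha$ is $\Delta$-separated on $U$, where $|U|\ge(1-\epsilon)n$ and $\epsilon\le1/2$. Then the sets with $\alpha$ in a given half-open interval of length $\Delta$ have density at most $((1-\epsilon)^{-3/2}+o(1))\theta$.

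**Proof :** For (a), all but a negligible fraction of the sets split at least $\rho/3$ of the pairs. Apply (K1) in each of the corresponding cubes.

For (b), condition on $X\setminus U$ and order $U$ by its coefficients. The admissible sets $X\cap U$ form an antichain. By (K6) we may assume $|X\cap U|=(p+o(1))|U|$. Now apply (K3) and (K4). □

Section 2 derives conditions that any large family of strict minima must satisfy. Section 3 gives the constructions, and Section 4 proves the upper bound for every fixed $m$. Section 5 determines the exact maximum for $m=1$.

## 2. Conditions Implied by Local Optimality

For a pair $s=(i,j)$ define the form
$$G_s(X)=b_j-b_i+\sum_{l\in X\setminus\{i,j\}}(a_{jl}-a_{il}).$$
Its coefficients at $i$ and $j$ are zero. If $X$ is low on $s$, then $G_s(X)=f(X^s)-f(X)$. Hence every strict minimum $X$ satisfies
$$G_s(X)>0\ \text{ if $X$ is low on $s$},\qquad G_s(X)<0\ \text{ if $X$ is high on $s$}.\tag{2.1}$$
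For disjoint pairs $s=(i,j)$ and $t=(i',j')$ we have
$$G_s[t]=G_t[s]=a_{ii'}+a_{jj'}-a_{ij'}-a_{ji'}.\tag{2.2}$$

**Definition 2.1 :** Let $M$ be a matching with $\Omega(n)$ pairs. For $s\in M$, let $h_s$ be the $r$-th largest of the numbers $|G_s[t]|$, $t\in M\setminus\{s\}$. Write $s\to t$ if $t\in M$ and $|G_s[t]|>h_s$. If $h_s>0$, put $\beta_s=G_s/h_s$.

Thus fewer than $r$ arrows leave each $s$. When $\beta_s$ is defined, at least $r$ pairs $t\in M$ satisfy $|\beta_s[t]|\ge1$.

**Lemma 2.1 :** For every $C$ there is a constant $K=K(C)$ with the following property. The strict minima $X$ that split more than $n^{0.97}$ pairs $s\in M$ with $|G_s(X)|>Kh_s$ have density $o(n^{-C})$.

**Proof :** Fix an integer $\ell>25C$ and put $K=2\ell$. Call a pair *popular* if more than $n^{0.93}$ arrows enter it. There are at most $n^{0.97}/2$ popular pairs.

For each $X$ in the statement, choose a sequence $S$ of $\ell$ distinct pairs with no arrows among them. We require each $s\in S$ to be unpopular, to be split by $X$, and to satisfy $|G_s(X)|>Kh_s$. For large $n$ there are at least $(n^{0.97}/3)^\ell$ choices. Let $Y$ be obtained from $X$ by exchanging all pairs of $S$.

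Suppose that $(X,S)$ and $(X',S')$ give the same $Y$, and let $s\in S\setminus S'$. By (2.1), $G_s(X)$ and $G_s(X')$ have opposite signs. Therefore
$$\sum_{t\in S\triangle S',\ t\ne s}|G_s[t]|>2\ell h_s .$$
So $s\to t$ for some $t$ in this sum. Since $S$ contains no arrows, $t\in S'$.

Once one preimage $(X',S')$ of $Y$ is fixed, each entry of $S$ therefore has at most $\ell(1+n^{0.93})$ possible values. Thus $Y$ has $O(n^{0.93\ell})$ preimages. The density in question is $O(n^{-0.04\ell})=o(n^{-C})$. □

**Lemma 2.2 :** Let $\mathcal C$ be a family of strict minima with $\mu(\mathcal C)\ge n^{-C}$. For all but $o(n)$ pairs $s\in M$, we have $h_s>0$, and $|\beta_s|\le K(C)$ on at least a quarter of $\mathcal C$.

**Proof :** Let $M'$ consist of the pairs $s$ for which fewer than a quarter of the sets in $\mathcal C$ both split $s$ and satisfy $|G_s|\le Kh_s$. Note that $2p(1-p)\ge3/8-o(1)$. By (K6) and Lemma 2.1, all but $o(|\mathcal C|)$ members of $\mathcal C$ have these two properties for at least $3|M'|/8-o(n)$ pairs of $M'$. Counting incidences gives $|M'|=o(n)$. For $s\notin M'$, (2.1) forces $h_s>0$. □

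We call the operation in the next lemma *thickening along $R$*.

**Lemma 2.3 :** Let $\beta$ be a form, and let $R$ be a matching of $\Omega(r)$ pairs $t$ with $|\beta[t]|\ge1$. Let $\mathcal A$ have density at least $n^{-C}$, with $C$ fixed, and suppose that $\beta(\mathcal A)$ lies in a half-open interval of length 1. For any integer $1\le T\le n^{1/3}$, at least $(1-o(1))(2T+1)|\mathcal A|$ sets can be reached from $\mathcal A$ by exchanging at most $T$ pairs of $R$.

**Proof :** Orient $R$ so that $\beta[t]\ge1$. Decompose each $R$-cube into symmetric chains [12], after permuting its coordinates at random. Each chain contains at most one member of $\mathcal A$.

By (K6), all but $o(|\mathcal A|)$ members of $\mathcal A$ lie in a cube of dimension $D=\Omega(r)$, at a level $j=D/2+O(\sqrt D\log n)$. By symmetry assume $j\ge D/2$. The chain through such a member extends $T$ steps in both directions with probability
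$$\binom D{j+T}\Big/\binom Dj=1-O\big(T(T+\sqrt D\log n)/D\big)=1-o(1).$$
The resulting segments of $2T+1$ sets are disjoint. □

**Lemma 2.4 :** Fix $C\ge1$ and $0<\delta\le1/4$. Let $\mathcal C$ be a family of strict minima with $\mu(\mathcal C)\ge n^{-C}$. For large $n$ there are $J\le10C$ forms $\alpha^1,\dots,\alpha^J$, each a multiple of some $G_s$, with two properties.

(a) At least $4^{-J}|\mathcal C|$ members of $\mathcal C$ satisfy $|\alpha^j|\le K(C+1)$ for all $j$.

(b) There is a set $U$ with $|U|\ge(1-2\delta)n$ in which every pair $t$ satisfies $\max_j|\alpha^j[t]|>n^{-0.1}$.

**Proof :** Put $K=K(C+1)$. Start with no forms and with $\mathcal C_0=\mathcal C$. Given $j$ forms, take a maximal matching $M$ of pairs $t$ with $|\alpha^i[t]|\le n^{-0.1}$ for all $i\le j$. If $|M|<\delta n$, stop and let $U$ be the set of unmatched vertices. Otherwise Lemma 2.2 gives a form $\alpha^{j+1}=\beta_s$ and a subfamily $\mathcal C_{j+1}$, containing a quarter of $\mathcal C_j$, on which $|\alpha^{j+1}|\le K$.

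It remains to bound the number of steps. Let $z_j(L)$ be the density of the sets with $|\alpha^i|\le L$ for all $i\le j$, where $L$ is a constant. Divide the family counted by $z_{j+1}(L)$ into $O(1)$ parts according to $\lfloor\alpha^{j+1}\rfloor$. Thicken each part of density at least $n^{-C-1}$, with $T=\lfloor n^{0.1}\rfloor$, along the pairs $t\in M$ with $|\alpha^{j+1}[t]|\ge1$. Each earlier form changes by at most 1. Hence
$$z_{j+1}(L)=O\big(n^{-0.1}z_j(L+1)+n^{-C-1}\big).$$
For bounded $j$ it follows that $4^{-j}n^{-C}\le z_j(K)=O(n^{-0.1j}+n^{-C-1})$. So the process cannot reach $j=\lfloor10C\rfloor+1$. □

**Corollary 2.1 :** In an unweighted graph, the strictly 1-optimal bisections form a negligible fraction of all bisections.

**Proof :** Suppose that the fraction is at least $n^{-C}$, and apply Lemma 2.4 with $\delta=1/4$. Each $G_s$ has at most three distinct coefficients. Property (b) gives $n/2\le3^{10C}$, which fails for large $n$. □

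## 3. Lower Bounds

By Corollary 2.1, extremal graphs must be weighted. We adapt the usual construction of codes from sets with distinct sums [13].

**Theorem 3.1 :** Fix $m\ge1$. Some quadratic function on $\mathcal S_k$ has strictly $m$-optimal sets of density $\Omega(n^{-m-1/2})$. For even $n$, some graph with non-negative weights has $\Omega(2^n/n^{m+1})$ strictly $m$-optimal bisections.

**Proof :** Take $z$ from (K5) and write $z(X)=\sum_{i\in X}z_i$. The variance of $z(X)$ over $\mathcal S_k$ is $O(n^{2m+1})$. By Chebyshev's inequality, some integer value $t$ is taken with density $\Omega(n^{-m-1/2})$. Every set with $z(X)=t$ is strictly $m$-optimal for $(z(X)-t)^2$.

To obtain a graph, apply this construction to the halves of a set of $n-2(m+1)$ vertices, whose total $z$-value is $Z$. Add two groups $A$ and $B$ of $m+1$ vertices each. Give one vertex of $A$ the value $Z-2t$, and give the other new vertices the value 0.

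Put $c_{ij}=L-z_iz_j$, with $L$ large enough to make all weights non-negative. Add 1 to the weights inside $A$ and inside $B$. Up to an additive constant, the cost of a bisection is
$$\tfrac14\big(z(X)-z(V\setminus X)\big)^2+\#\{\text{cut edges inside $A$ or inside $B$}\}.\tag{3.1}$$
This vanishes at $X=X'\cup A$ whenever $X'$ is a half with $z(X')=t$. An exchange of at most $m$ vertices from each side makes the second term positive if it involves $A\cup B$. Otherwise it makes the first term positive. □

**Theorem 3.2 :** Some quadratic function on $\mathcal S_k$ has at least $P(n,k)$ strict minima. Some graph with non-negative weights has at least $\frac12P(n,n/2)$ strictly 1-optimal bisections if $4\mid n$, and at least $(\frac12-o(1))P(n,n/2)$ if $n\equiv2\pmod4$.

**Proof :** For the first statement take $z_i=i$, and let $t$ be the most frequent sum.

If $4\mid n$, put $c_{ij}=L-ij$. Only the first term of (3.1) is present, and it vanishes on the $P(n,n/2)$ halves with sum $n(n+1)/4$.

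If $n\equiv2\pmod4$, change $z_n$ to $n+1$, so that $z(V)$ is even. Use (K4) to count the halves that avoid $n$ and have sum $z(V)/2$. □

## 4. An Upper Bound

**Lemma 4.1 :** Let $\mathcal C$ be a family of strict minima with $\mu(\mathcal C)\ge n^{-C}$, and let $|U|\ge n/4$. There is a form $\beta$ such that:

(a) $|\beta|=O(1)$ on a quarter of $\mathcal C$;

(b) $U$ contains $r$ disjoint pairs $t$ with $|\beta[t]|\ge1$;

(c) at least half of the coefficients $\beta_l$, $l\in U$, lie in an interval of length 1.

**Proof :** For each pair $s$, sort $U$ by the coefficients of $G_s$, and mark the first and the last $\lfloor|U|/4\rfloor$ vertices.

A random maximum matching of $U$ joins these two groups by $\Omega(n)$ pairs, with probability $1-e^{-\Omega(n)}$. Indeed, expose the partners of $\lfloor|U|/10\rfloor$ unmatched vertices of the first group in turn. Each partner lies in the last group with conditional probability at least $1/8$. Hence one matching $M$ has this property for all $s$.

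Take $\beta=\beta_s$ from Lemma 2.2. Then (a) and (b) hold. Fewer than $r$ pairs $t\in M$ have $|\beta[t]|>1$, so some pair joining the two groups has $|\beta[t]|\le1$. All unmarked coefficients lie between those of its ends. □

**Theorem 4.1 :** Fix $m\ge1$ and let $n/4\le k\le3n/4$. The strictly $m$-optimal sets of any quadratic function on $\mathcal S_k$ have density $O(n^{-m-1/2})$. In particular, every edge-weighted graph has $O(2^n/n^{m+1})$ strictly $m$-optimal bisections.

**Proof :** Let $\mathcal C$ be the family of these sets. We may assume $\mu(\mathcal C)\ge n^{-m-1/2}$.

Apply Lemma 4.1 to $\mathcal C$ and $V$. This gives a form $\alpha$ that is bounded on a quarter $\mathcal C'$ of $\mathcal C$. Let $\tau\le1$ be the least length of a closed interval containing $\lceil n/4\rceil$ coefficients of $\alpha$, and let $U$ index these coefficients.

Apply Lemma 4.1 to $\mathcal C'$ and $U$. This gives a form $\beta$ that is bounded on a quarter $\mathcal C''$ of $\mathcal C'$, a matching $R$ as in (b), and a set $U'\subseteq U$ as in (c).

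Consider the sets $X\setminus S$ with $X\in\mathcal C''$, $S\subseteq X\cap U'$ and $|S|=m$. They are all distinct, because different members of $\mathcal C$ satisfy $|X\setminus X'|>m$. By (K6) they have density $\Omega(n^m\mu(\mathcal C))$ in $\mathcal S_{k-m}$. On them, both $\alpha$ and $\beta$ are confined to intervals of length $O(1)$. Let $\mathcal A$ be a constant fraction of these sets on which $\beta$ lies in one half-open unit interval.

Thicken $\mathcal A$ along $R$ with $T=\lfloor\min(1/\tau,n^{1/3})\rfloor$, where $1/0=\infty$. This changes $\alpha$ by at most 1.

There are $r$ disjoint pairs $t$ with $|\alpha[t]|\ge1$. There are also $\lfloor n/2\rfloor$ disjoint pairs with $|\alpha[t]|\ge\tau$, obtained by pairing coefficients that are $\lfloor n/2\rfloor$ places apart in sorted order. Lemma 1.1(a), applied to the thickened family, gives
$$T\mu(\mathcal A)=O\big(\min\{r^{-1/2},\ (\tau\sqrt n)^{-1}\}\big).$$
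If $1/\tau\le n^{1/3}$, the second bound gives $\mu(\mathcal A)=O(n^{-1/2})$. Otherwise the first bound does. Hence $n^m\mu(\mathcal C)=O(n^{-1/2})$. □

**Corollary 4.1 :** Fix $q\ge2$. Consider the points of $\{0,1\}^n$ at which a quadratic function increases strictly under every change of between 1 and $q$ variables. Their maximum possible number is $\Theta(2^n/n^{\lfloor q/2\rfloor+1/2})$.

**Proof :** Put $m=\lfloor q/2\rfloor$ and sum Theorem 4.1 over $n/4\le k\le3n/4$. The other layers form an exponentially small fraction of the cube.

For the lower bound, add $q\max_i z_i$ to every number in (K5). No non-empty signed sum of at most $q$ of the new numbers vanishes. Now use $(z(X)-t)^2$ as in Theorem 3.1. □

## 5. The Exact Maximum for 1-Optimal Bisections

We first confine the strict minima to a thin slab defined by one form. We then show that this form orders the vertices in such a way that (K3) applies.

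**Lemma 5.1 :** Let $\mathcal C$ be a family of strict minima with $\mu(\mathcal C)=\Omega(n^{-3/2})$. Let $\alpha$ and $\beta$ be forms that are $O(1)$ on $\mathcal C$. There are a set $E$ with $|E|\le r/2$ and a unit vector $(u,v)$ such that
$$u\alpha[t]+v\beta[t]=O(n^{-0.2})\quad\text{for all pairs $t$ that avoid $E$}.$$

**Proof :** Write $w(t)=(\alpha[t],\beta[t])$. In each of $\lfloor r/8\rfloor$ rounds, choose two disjoint pairs $t,t'$ among the remaining vertices so as to maximize $|\det(w(t),w(t'))|$. Move their four vertices into $E$.

Suppose that the maximum is zero in some round. Then either all remaining vectors vanish, or deleting one pair with $w(t)\ne0$ leaves only vectors parallel to $w(t)$. In both cases we are done.

Otherwise let $Q$ be the convex hull of the vectors $w(t)$ for the pairs that avoid the final set $E$. It is symmetric about the origin. Let $\omega$ be the radius of the largest disc about the origin contained in $Q$. We must show that $\omega=O(n^{-0.2})$, and we may assume $\omega>0$.

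By Cramer's rule, every point of $Q$ is a combination of the two vectors of any one round, with coefficients in $[-1,1]$. So for every linear functional, one of these two vectors has absolute value at least half the maximum over $Q$.

By the argument for (K6), all but a negligible fraction of the sets in $\mathcal S_{k-1}$ split both pairs in $\Omega(r)$ rounds. By John's theorem, a linear map places $Q$ between the discs of radii 4 and 6. Apply (K2) after this map. It shows that the sets on which $(\alpha,\beta)$ lies in a given translate of $Q$ have density $O(1/r)$.

The sets $X\setminus\{l\}$, with $X\in\mathcal C$ and $l\in X\setminus E$, are distinct and have density $\Omega(n^{-1/2})$. On them, $(\alpha,\beta)$ lies in a translate of $(1+O(1/\omega))Q$. This is covered by $O((1+1/\omega)^2)$ translates of $Q$. Thus $n^{-1/2}=O((1+1/\omega)^2/r)$, which gives the bound on $\omega$. □

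**Lemma 5.2 :** Fix $0<\delta\le1/100$. Let $\mathcal C$ be a family of strict minima with $\mu(\mathcal C)=\Omega(n^{-3/2})$. There are five disjoint pairs $s_0$, each with a form $\alpha$ and a number $0<w\le1+o(1)$, such that:

(a) at least $(p(1-p)-o(1))|\mathcal C|$ members of $\mathcal C$ are low on $s_0$ and satisfy $0<\alpha\le w$;

(b) $\alpha$ is 1-separated on a set of at least $(1-6\delta)n$ vertices;

(c) there is a matching $R$ of at least $r/2$ pairs $t$ with $w\le|\alpha[t]|\le1+o(1)$.

**Proof :** Put $K=K(3)$. The proof has three steps.

*Step 1: one form separates most vertices.* Apply Lemma 2.4 with $C=2$. Let $\mathcal C'$ be the subfamily in its part (a). Apply Lemma 5.1 to every two of the resulting forms, and delete all the exceptional sets from $U$. This leaves a set $U_0$ with $|U_0|\ge(1-3\delta)n$.

Choose one of the forms $\gamma$, and a pair $t_0$ in $U_0$, so that $|\gamma[t_0]|$ is as large as possible. This value exceeds $n^{-0.1}$. Any other of the forms $\gamma'$ satisfies $u\gamma[t]+v\gamma'[t]=O(n^{-0.2})$ in $U_0$, for some unit vector $(u,v)$. Taking $t=t_0$ gives $|u|\le|v|+o(1)$. Hence $|\gamma'[t]|\le2|\gamma[t]|+O(n^{-0.2})$. By Lemma 2.4(b), $\gamma$ is $(n^{-0.1}/3)$-separated on $U_0$.

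*Step 2: close pairs give nearly proportional forms.* Build a matching $M$ of $\lceil\delta n\rceil$ pairs in $U_0$ by repeatedly taking an available pair $t$ with the least $|\gamma[t]|$. Let $\Delta$ be the last value taken. Then $\gamma$ is $\Delta$-separated on the set $U_1$ of unmatched vertices of $U_0$.

Call $s\in M$ *regular* if it satisfies the conclusion of Lemma 2.2 for $\mathcal C'$. All but $o(n)$ pairs are regular. For regular $s$, apply Lemma 5.1 to $\gamma$ and $\beta_s$, obtaining $E_s$ and $(u,v)$.

Some $t\in M$ avoids $E_s$ and has $|\beta_s[t]|\le1$. Since $|\gamma[t]|\ge n^{-0.1}/3$, it follows that $|v|=\Omega(n^{-0.1})$. So for some $\lambda_s$,
$$\beta_s[t]=\lambda_s\gamma[t]+O(n^{-0.1})\quad\text{for all pairs $t$ that avoid $E_s$}.$$
Let $R_s$ consist of the pairs $t\in M$ that avoid $E_s$ and have $|\beta_s[t]|\ge1$. There are at least $r/2$ of them. For a suitable $\Gamma_s=|\lambda_s|\Delta-o(1)$ we obtain
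$$\beta_s\text{ is $\Gamma_s$-separated on }U_1\setminus E_s,\qquad 1\le|\beta_s[t]|\le\Gamma_s+o(1)\quad(t\in R_s).\tag{5.1}$$
In particular $\Gamma_s\ge1-o(1)$. Thus $\alpha=\beta_s/\Gamma_s$ and $w=1/\Gamma_s$ satisfy (b) and (c).

*Step 3: the constant $K$ can be replaced by 1.* Call $(X,s)$ *bad* if $X\in\mathcal C$ splits $s\in M$ and $|G_s(X)|>h_s$.

Suppose that $(X,s)$ and $(X',t)$ are bad, that $s\ne t$, and that $X^s=(X')^t$. By (2.1), $G_s$ changes sign between $X$ and $X'$, so $s\to t$. Therefore each set equals $X^s$ for at most $r$ bad $(X,s)$.

For regular $t$, let $\mathcal Z_t$ be the family of all sets in $\mathcal S_k$ with $|\beta_t|\le K+1$. By (5.1) and Lemma 1.1(b), $|\mathcal Z_t|=O(|\mathcal C|)$.

Count the triples $(X,s,t)$ in which $(X,s)$ is bad, $t$ is regular and $|\beta_t(X)|\le K$. At most $r|M||\mathcal C|$ of them have $t\to s$. In the others $X^s\in\mathcal Z_t$, so there are $O(r|M||\mathcal C|)$ of them.

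By (K6) and Lemma 2.1, all but $o(|\mathcal C|)$ sets $X\in\mathcal C$ satisfy $|\beta_t(X)|\le K$ for at least $|M|/4$ regular pairs $t$. Hence the number of bad $(X,s)$ is $o(n|\mathcal C|)$.

It now follows from (K6) that, on average over the regular $s$, at least $(p(1-p)-o(1))|\mathcal C|$ members of $\mathcal C$ are low on $s$ and have $0<\beta_s\le1$. This remains true after discarding up to four pairs. So five regular pairs satisfy (a). □

The next lemma shows that a separated form with a heavy slab cannot have widely spread coefficients.

**Lemma 5.3 :** Let $\alpha$ be 1-separated on $U$, where $|U|\ge0.9n$. Suppose that the sets with $\alpha$ in some interval of length $O(n^{1/3})$ have density $\Omega(n^{-7/6})$. Then all but $O(n^{0.8})$ coefficients of $\alpha$ lie in an interval of length $O(n^{1.1})$. Moreover, at least $0.7n$ of the coefficients indexed by $U$ lie in an interval of length $O(n)$.

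**Proof :** Let $g(L)$ be the supremum of the densities of the families on which $\alpha$ lies in a half-open interval of length $L$. The estimate
$$g(L)=\Omega(Ln^{-3/2})\tag{5.2}$$
holds for $L=n^{1/3}$. We show that if it holds for some $L$ with $n^{1/3}\le L\le n$, then it holds for $n^{1/3}L$.

Let $0<\epsilon<1/4$ be a small constant. Suppose that there is no matching of $r$ pairs $t$ with $\epsilon L\le|\alpha[t]|\le L$. Delete a maximal such matching from $U$. This leaves a set $U'$, with $|U'|\ge0.8n$, that has at most $\epsilon L+1$ coefficients in any interval of length $L$.

Remove the $\lfloor|U'|/4\rfloor$ smallest and the $\lfloor|U'|/4\rfloor$ largest coefficients from $U'$. Call the rest $U''$, and let $H$ be the spread of its coefficients. Then $H\ge L$. The removed vertices form $\Omega(n)$ disjoint pairs with $|\alpha[t]|\ge H$.

Let $X$ range over a family counted by $g(L)$, and let $l\in X\cap U''$. On the sets $X\setminus\{l\}$, the form $\alpha$ lies in an interval of length $2H$. So these sets have density $O(n^{-1/2})$, by Lemma 1.1(a). Each of them arises at most $\epsilon L+1$ times. By (K6), $g(L)=O((\epsilon L+1)n^{-3/2})$, with an absolute constant. For small $\epsilon$ this contradicts (5.2).

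The matching therefore exists. Since $g(\epsilon L)=\Omega(g(L))$, thickening along it with the form $\alpha/(\epsilon L)$ and with $T=\lfloor n^{1/3}\rfloor$ proves (5.2) for $n^{1/3}L$. Three such steps give $g(n^{4/3})=\Omega(n^{-1/6})$.

Now let $n^{0.8}\le\rho\le n/10$, and let $H_\rho$ be the difference between the $\rho$-th largest and the $\rho$-th smallest coefficient. Lemma 1.1(a) gives
$$n^{-1/6}=O\big((1+n^{4/3}/H_\rho)/\sqrt\rho\big),$$
so $H_\rho=O(n^{3/2}/\sqrt\rho)$. Take $\rho=\lceil n^{0.8}\rceil$ and $\rho=\lfloor n/10\rfloor$. □

We also need a local limit theorem, which we prove by the usual Fourier method. Fix a smooth function $\psi:\mathbf R\to[0,1]$ that equals 1 on $[-1/2,1/2]$ and vanishes outside $[-1,1]$. Let $B_1,\dots,B_n$ be independent 0–1 variables with mean $p$, and put $\varphi(u)=\mathbf E\exp(\mathrm iu(B_1-p))$.

**Lemma 5.4 :** Suppose that all coefficients of $\alpha$ lie in an interval of length $O(n^{1.1})$. Suppose also that on some set $W$ with $|W|\ge n/2$, the form is 1-separated and its coefficients lie in an interval of length $O(n)$. Let $\eta$ be a form with
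$$\eta_0=0,\qquad \sum_{l\in V}\eta_l=\sum_{l\in V}\eta_l\alpha_l=0,\qquad\sum_{l\in V}\eta_l^2=1.$$
Put $T=\lfloor n^{1/3}\rfloor$. Assume that the weights $\psi((\alpha(X)-z)/T)$ have average $\Omega(Tn^{-3/2})$ over $\mathcal S_k$, and draw $X$ with probability proportional to its weight. Then for every fixed real $\xi$,
$$\mathbf E\exp(\mathrm i\xi\eta(X))=\prod_l\varphi(\xi\eta_l)+o(1).$$

**Proof :** Adding a constant to all coefficients, and adjusting $z$, we may assume $\sum_{l\in W}\alpha_l=0$. For the random set $Y=\{l:B_l=1\}$ put
$$N(\xi)=\mathbf E\big[\mathbf 1_{|Y|=k}\ \psi((\alpha(Y)-z)/T)\exp(\mathrm i\xi\eta(Y))\big].$$
The required expectation is $N(\xi)/N(0)$, and $N(0)=\Omega(Tn^{-2})$. Write $x_l=u\alpha_l+v$ and
$$D(u,v)=\prod_l\varphi(x_l+\xi\eta_l)-\prod_l\varphi(x_l)\prod_l\varphi(\xi\eta_l).$$
By Fourier inversion,
$$\Big|N(\xi)-N(0)\prod_l\varphi(\xi\eta_l)\Big|=O\Big(T\int_{\mathbf R}\int_{-\pi}^{\pi}|\hat\psi(Tu)|\,|D(u,v)|\,dv\,du\Big).$$
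It suffices to show that the double integral is $o(n^{-2})$.

Let $\|x\|$ denote the distance from $x$ to $2\pi\mathbf Z$. We have $|\varphi(x)|\le\exp(-\Omega(\|x\|^2))$ and $\sum\eta_l^2=1$. Therefore
$$|D(u,v)|=O\Big(\exp\Big(-\Omega\Big(\sum_l\|x_l\|^2\Big)\Big)\Big).\tag{5.3}$$
Choose a constant $c>0$ with $c|\alpha_l|\le n$ on $W$. We consider three ranges of $u$.

(i) The range $|u|>n^{-1/6}$ contributes a negligible amount, because $\hat\psi$ decays faster than every power.

(ii) Let $c/n\le|u|\le n^{-1/6}$. The number of $l\in W$ with $\|x_l\|\le\epsilon$ is at most $(O(n|u|)+2)(2\epsilon/|u|+1)$. For a small constant $\epsilon$ this is at most $|W|/2$. So $D$ is exponentially small.

(iii) Let $|u|\le c/n$. Then $\|x_l\|\ge|x_l|/2$ on $W$. Substitute $u=an^{-3/2}$ and $v=bn^{-1/2}$. The Jacobian is $n^{-2}$, and (5.3) bounds $|D|$ by $O(\exp(-\Omega(a^2+b^2)))$. By dominated convergence it remains to show that $D\to0$ for fixed $a$ and $b$.

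For fixed $a$ and $b$ we have $\max|x_l|=O(n^{-0.4})$ and $\sum x_l\eta_l=0$. Along a subsequence on which $\sum x_l^2\to\infty$, (5.3) gives $D\to0$. So assume that $\sum x_l^2=O(1)$.

At most $n^{0.2}$ indices have $|\eta_l|>n^{-0.1}$. Setting $x_l=0$ at these indices changes both $D$ and $\sum x_l\eta_l$ by $o(1)$. At the other indices use $\log\varphi(x)=-p(1-p)x^2/2+O(|x|^3)$. The error terms and the cross terms both sum to $o(1)$, so $D\to0$. □

We can now describe the nearly extremal functions.

**Theorem 5.1 :** There is an absolute constant $\delta>0$ such that the following holds for all sufficiently large $n$ and all $n/4\le k\le3n/4$. If a quadratic function on $\mathcal S_k$ has at least $(1-\delta)P(n,k)$ strict minima, then the vertices can be ordered so that
$$a_{ii'}+a_{jj'}>a_{ij'}+a_{ji'}\tag{5.4}$$
for all distinct $i,j,i',j'$ with $i<j$ and $i'<j'$.

**Proof :** In this proof the constants in $O(\delta)$ and $O(\sqrt\delta)$ are absolute. Let $\mathcal C$ be the family of strict minima. Take $s_0,\alpha,w,R$ from Lemma 5.2. The main step is the following claim.

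*Claim.* If $s,t,s_0$ are disjoint, $\alpha[s]\ge0$ and $\alpha[t]\ge0$, then $G_s[t]>0$.

Suppose that the claim fails for infinitely many $n$. By (2.2) we may assume that
$$0\le\alpha[s]\le\alpha[t],\qquad G_s[t]\le0.\tag{5.5}$$

*Step 1: fixing a few vertices.* Thicken the family of Lemma 5.2(a) along $R$, using the form $\alpha/w$ and $T=\lfloor n^{1/3}\rfloor$. The result satisfies the hypothesis of Lemma 5.3. Let $F$ consist of the $O(n^{0.8})$ exceptional vertices of that lemma, together with the vertices of $s_0$, $s$ and $t$.

Fix $X\cap F$, and regard $X\setminus F$ as a subset of prescribed size of $V\setminus F$. This changes $n$, $k$ and $\theta$ by factors $1+o(1)$. Until the claim is proved, densities refer to this smaller ground set, and $T=\lfloor|V\setminus F|^{1/3}\rfloor$.

By Lemma 1.1(b), for each half-open unit interval, the sets with $\alpha$ in that interval have density at most $(1+O(\delta))\theta$.

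Now let $I$ be a half-open interval of length $w$. Thicken $\{\alpha\in I\}$ along the pairs of $R$ that avoid $F$. The resulting sets have $\alpha$ in an interval of length $(2+o(1))T$. Hence, whatever the value of $X\cap F$,
$$\mu\{\alpha\in I\}\le(1+O(\delta))\theta.\tag{5.6}$$

*Step 2: three nearly full slabs.* Average over the values of $X\cap F$ that are low on $s_0$, weighted by their probabilities. By Lemma 5.2(a) and (K4), the strict minima with $0<\alpha\le w$ have average density at least $(1-O(\delta))\theta$. So their average shortfall from the bound (5.6) is $O(\delta)\theta$.

The four ways of splitting both $s$ and $t$ are equally likely, given the rest of $X\cap F$. Their total probability is bounded below by an absolute constant. We can therefore fix the rest of $X\cap F$ so that all four have shortfall $O(\delta)\theta$.

Let $\mathcal A_0,\mathcal A_1,\mathcal A_2$ be the resulting families of subsets of $V\setminus F$ for the states (low, low), (high, low) and (low, high) of $(s,t)$. Regard $\alpha$ and $G_s$ as forms on $V\setminus F$, by evaluating them with $s$ and $t$ low. On the three families, $\alpha$ lies in the intervals
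$$I_0=(0,w],\qquad I_1=I_0-\alpha[s],\qquad I_2=I_0-\alpha[t].$$
By (2.1) and (5.5),
$$G_s>0\ \text{ on }\mathcal A_0\cup\mathcal A_2,\qquad G_s<0\ \text{ on }\mathcal A_1.\tag{5.7}$$

In particular $\mathcal A_1$ is disjoint from $\mathcal A_0$ and $\mathcal A_2$. By (5.6), its members with $\alpha\in I_0\cup I_2$ have density $O(\delta)\theta$. Delete them. Every remaining value of $\alpha$ on $\mathcal A_1$ is below all values on $\mathcal A_0$ and above all values on $\mathcal A_2$.

By orthogonal projection, write $G_s=\text{constant}+\lambda\alpha+\kappa\eta$, with $\kappa\ge0$ and with $\eta$ as in Lemma 5.4. Put $\mathcal A=\mathcal A_0$ if $\lambda\le0$, and $\mathcal A=\mathcal A_2$ otherwise. Then (5.7) gives $\kappa\eta(Y)>\kappa\eta(Y')$ for all $Y\in\mathcal A$ and $Y'\in\mathcal A_1$. So there is a number $\zeta$ with
$$\eta\ge\zeta\ \text{ on }\mathcal A,\qquad\eta\le\zeta\ \text{ on }\mathcal A_1.\tag{5.8}$$

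*Step 3: the contradiction.* At most $2n^{0.8}$ pairs $t'\in R$ have $|\eta[t']|>n^{-0.4}$. Thicken $\mathcal A$ and $\mathcal A_1$ along the other pairs of $R$ that avoid $F$. This changes $\eta$ by at most $Tn^{-0.4}=o(1)$.

Each thickened family has density at least $(1-O(\delta))2T\theta$. It lies in a slab $|\alpha-z|\le(1+o(1))T$, whose density is at most $(1+O(\delta))2T\theta$. The part of this slab with $|\alpha-z|>T/2$ has density at most $(1+O(\delta))T\theta$.

Thus the weights $\psi((\alpha-z)/T)$ have average at least $(1-O(\delta))T\theta$, and all but an $O(\delta)$ fraction of the total weight lies on the thickened family. By (5.8), $\eta\ge\zeta-o(1)$ with probability $1-O(\delta)$ under one weighted distribution. Under the other, $\eta\le\zeta+o(1)$ with probability $1-O(\delta)$.

The variables $\sum\eta_l(B_l-p)$ have variance $p(1-p)$ and fourth moment at most 1. Along a subsequence they converge in law to a distribution with variance at least $3/16$ and fourth moment at most 1.

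By Lemma 5.3, the hypotheses of Lemma 5.4 hold on $V\setminus F$. So $\eta$ has this same limit law under both weighted distributions. It follows that $\zeta$ stays bounded, and that the limit law has an atom of mass $1-O(\delta)$. By the Cauchy–Schwarz inequality, its variance is then $O(\sqrt\delta)$. For small $\delta$ this is a contradiction, and the claim is proved.

*Step 4: one order on $V$.* Reversing $s$ changes the sign of $G_s[t]$. The claim therefore implies that $\alpha[s]\ne0$ for all pairs $s$ that avoid $s_0$. So each of the five pairs $s_0$ gives an order on the other $n-2$ vertices that satisfies (5.4). The reverse order satisfies it too.

Choose three disjoint pairs $t_1,t_2,t_3$ that avoid all five pairs $s_0$. Reverse orders where necessary so that $t_1$ is increasing in each.

In any of the orders, if $t$ is increasing, then a pair $s$ disjoint from $t$ is increasing exactly when $G_s[t]>0$. Hence the orders agree on $t_2$ and $t_3$. Every pair is disjoint from some $t_i$, so the orders agree wherever they are both defined.

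Any four vertices avoid one of the five pairs $s_0$. The orders thus combine into a single order on $V$ that satisfies (5.4). □

For a graph, (5.4) reads $c_{ii'}+c_{jj'}<c_{ij'}+c_{ji'}$. This is the strict Monge condition on the off-diagonal weights.

**Theorem 5.2 :** For all sufficiently large $n$ and all $n/4\le k\le3n/4$, the maximum number of strict minima of a quadratic function on $\mathcal S_k$ is exactly $P(n,k)$.

The maximum number of strictly 1-optimal bisections of an edge-weighted graph is exactly $\frac12P(n,n/2)$ for all sufficiently large $n$ divisible by 4. For all even $n$ it is
$$\Big(\frac{2\sqrt3}{\pi}+o(1)\Big)\frac{2^n}{n^2}.$$

**Proof :** Suppose that $f$ has at least $P(n,k)$ strict minima. Order $V$ as in Theorem 5.1.

Let $X\prec X'$ in the order of (K3). Match the elements of $X\setminus X'$ to those of $X'\setminus X$ in sorted order. This gives disjoint increasing pairs $s_1,\dots,s_d$, on which $X$ is low and $X'$ is high. If $X$ is a strict minimum, then (2.1), (2.2) and (5.4) give
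$$G_{s_1}(X')=G_{s_1}(X)+\sum_{i=2}^dG_{s_1}[s_i]>0 .$$
So $X'$ is not a strict minimum. The strict minima therefore form an antichain, and by (K3) there are at most $P(n,k)$ of them.

Each bisection corresponds to two sets $X$. Theorem 3.2 supplies the lower bounds, and (K4) gives the asymptotic formula. □

## 6. Conclusions

For fixed $m$, and in the absence of ties, the first $m$ conditions of Saab and Rao leave an $O(n^{-m-1/2})$ fraction of the bisections of any graph as candidates for the optimum. Some weighted graphs attain this order, while unweighted graphs never do.

For $m=1$ and large $n$ divisible by 4, the graph with weights $c_{ij}=n^2-ij$ has the greatest possible number of strictly 1-optimal bisections. Every large graph that comes sufficiently close to this number satisfies the Monge condition after relabelling.

Several questions remain open. We do not know whether the bound $P(n,k)$ holds for every $n$ and $k$. For graphs with $n\equiv2\pmod4$ we have only the asymptotic value, and for $m\ge2$ only the order of magnitude. We have not determined the true order of magnitude for unweighted graphs.
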